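\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{How much cheating can joint liability deter?\\ Confidential liability in contests with bargaining teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the members of a team can pay each other, the division of a fine is usually thought to be irrelevant: the team cheats whenever its gain exceeds the expected fine. We determine how much more a regulator can achieve by dividing the same fine at random and sending the members confidential notices about their shares. The $n$ members are risk neutral, and each can veto cheating. They may bargain in any way, but cannot prove what they were told or contract on the fines later imposed. Cheating can be made arbitrarily rare if and only if the gain is at most $\kappa_n$ times the expected fine. The multiplier $\kappa_n$ is given by an isoperimetric constant of the simplex. It equals $3/2$ for two members and $2$ for three, and is asymptotic to $\ln n$. We also find the sharp asymptotics of the least cheating probability, uniformly in team size. In particular, as $m$ grows, an expected fine equal to the gains of $m$ average members holds cheating to $m^{-(1+o(1))m}$ in teams of every size, and this rate cannot be improved.
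\end{abstract}

\section{Introduction}

Cheating in a contest is seldom the work of one person. A doping program needs an athlete, a coach and a doctor. A falsified product test needs engineers who run it and executives who approve it. Each of these people could stop the scheme, and a reluctant one can be won over with a bonus. The regulator, in turn, can rarely raise the total sanction or the detection rate at will. What she can choose is who bears the sanction.

\citet{wb} ask whether moving part of a fine from a contestant to her manager reduces cheating. In their model it can do so when the fine is harsh, whereas it can backfire when the fine is lenient. The shares are fixed and commonly known, and a coin toss stands in for the negotiation within the team. If the members can instead negotiate with side payments, they undo any known division of the fine. Either way, a regulator with a lenient fine seems to have little to gain from joint liability.

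This paper determines the limits of joint liability when both sides use the best instruments available to them. The regulator may divide the fine by any lottery, and may give each member private information about the result before the team decides. The team may respond with any bargaining procedure in which every member is free to refuse. We assume that members are risk neutral, that they cannot prove what the regulator told them, and that promises to reimburse a fine after conviction cannot be enforced. The detection probability and the total fine never change.

Confidential notices work because a member who is likely to bear the fine must be compensated, and every member would like to claim that she is this person. The team then has to cover information rents on top of the fine. These rents can exhaust its surplus even though all members know that cheating is profitable.

We obtain two main results. First, for every team size $n$ there is a multiplier $\kappa_n$, which we characterize exactly, such that cheating can be made arbitrarily rare if and only if the team's gain is at most $\kappa_n$ times the expected fine. The multiplier grows like $\ln n$. Second, we find how much cheating remains beyond this threshold. Suppose that the expected fine equals the gains of $m$ average members. Publicly divided, this fine fails against every team with more than $m$ members. Under optimal confidential liability, the cheating probability is
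\[
\Big(1-(1+o(1))\frac{m\ln m}{n}\Big)_+^{\,n}\qquad\text{as } m\to\infty,\text{ uniformly in }n,
\]
where $a_+=\max\{a,0\}$. Thus the fine virtually eliminates cheating in teams of up to about $m\ln m$ members, and keeps it very rare in all larger teams.

For policy, this means that a sanction need not keep pace with the total gain of a group whose members must all consent. Even a simple scheme of independent warnings reduces cheating as soon as the expected fine exceeds the gain of one average member, and below this level no scheme does.

\section{Literature Review}

Work on cheating in contests has mostly treated each competitor as one decision maker. \citet{berentsen} studies doping and the design of prizes, \citet{gilpatric} compares audit rules, and \citet{ryvkin} examines enforcement with many contestants. \citet{wb} add a manager who shares the prize and influences the cheating decision. We keep their contest and their enforcement technology. We replace their fixed liability share by an optimal scheme, and their random dictator by voluntary bargaining.

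In the economics of enforcement, a risk-neutral offender is deterred when the expected fine exceeds the gain \citep{becker}. \citet{kornhauser} and \citet{sykes} explain that the assignment of liability within a firm is neutral when the parties can contract freely, and that it matters under frictions such as insolvency. In \citet{crocker}, the friction is an executive's private information. In our model the members start with no private information and have no wealth constraints.

The idea that a principal can obstruct a side deal by creating private information is not ours. \citet{ortner} use random, privately known incentives for a monitor to make bribery harder. \citet{negenborn} use confidential information about random payments to create a lemons problem between a supervisor and an agent. That private information can prevent agreement in large groups goes back to \citet{rob} and \citet{mailath}, and Proposition \ref{prop:flag} uses their type of argument. Our regulator is tightly constrained, however. She pays no rewards, and the penalties must be nonnegative and add up to a given fine. Our contribution is to find the limit of what she can achieve.

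The closest work is by Brooks and Du. \citet{bd24} bound the best outcome that any mechanism can reach under a worst-case information structure, using ordered signals and local incentive constraints. \citet{bddual} justify this approach by a dual reduction in the spirit of \citet{myerson}. Proposition \ref{prop:formula} adapts both ideas, and we include a full proof. \citet{bd23} solve a public goods problem with a known lower bound on the social value, in which the optimal decision depends only on the sum of the agents' bids. With two members our problem is a relabeling of their two-agent problem, so we do not claim the two-member threshold as new. With three or more members the problems differ. Their extreme states give one agent the whole benefit, whereas ours give one agent the whole cost. Decisions based only on the sum are then no longer optimal, and would suggest a multiplier of order $n$ rather than $\ln n$. To our knowledge, the threshold for $n\ge3$ and the asymptotic law are new.

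Section \ref{sec:model} presents the model and the results. Section \ref{sec:robust} examines the role of the assumptions, and Section \ref{sec:concl} concludes. The longer proofs are in the appendix.

\section{Theoretical model}\label{sec:model}

Two teams compete for a prize of size one. Each has $n\ge2$ risk-neutral members: a contestant, who receives the fraction $r\in(0,1)$ of the team's winnings, and $n-1$ managers, who split the rest in fixed proportions. The prize is divided in proportion to the contestants' effective efforts. Effort has unit cost, and its effectiveness $\theta$ equals $\delta>1$ if the team cheats and $1$ otherwise. A cheating team is caught with probability $p$ and is then fined $f$. We write $F=pf>0$ for the expected fine.

For $x\in\R^n_+$ let $|x|=\sum_ix_i$. Let $\Delta_y=\{x\in\R_+^n:|x|=y\}$, so that $\Delta_1$ is the set of possible divisions of the fine.

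\begin{defn}
A \emph{liability scheme} consists of a finite set $S_i$ of notices for each member $i$, a probability distribution $\pi$ on $S=\prod_iS_i$, and a sharing rule $\eta:S\to\Delta_1$.
\end{defn}

The regulator publicly commits to a scheme and runs it independently for each team. In stage one, $s$ is drawn from $\pi$ and member $i$ privately observes $s_i$. In stage two, each team bargains, makes side payments and decides whether to cheat. In stage three, the contestants observe both cheating decisions and choose efforts. Finally, if the team is caught, member $i$ pays $\eta_i(s)f$. Further randomization of the shares would add nothing, as only their expectation given $s$ matters. The rules of \citet{wb} are the schemes with one possible notice per member.

\subsection{Efforts and the gain from cheating}

We solve the game backwards. Let $c=\frac{\delta-1}{2(1+\delta)}\in(0,\frac12)$.

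\begin{lem}\label{lem:gain}
If the rival team cheats with probability $\mu$, a team's total gain from cheating, before fines, is $G(\mu)=c+rc^2(1-2\mu)$.
\end{lem}

\begin{proof}
Fines and side payments do not depend on effort. As in Lemma 1 of \citet{wb}, the first-order conditions give both contestants the effort $r\theta\theta'/(\theta+\theta')^2$, where $\theta'$ is the rival's effectiveness. The team wins the share $\sigma=\theta/(\theta+\theta')$ and earns $r\sigma^2+(1-r)\sigma$ net of effort. Cheating raises $\sigma$ from $\frac12$ to $\frac12+c$ against a clean rival, and from $\frac12-c$ to $\frac12$ against a cheating one. The respective gains are $c+rc^2$ and $c-rc^2$.
\end{proof}

Until Corollary \ref{cor:contest} we consider one team whose members have commonly known gains $g_1,\dots,g_n$ with sum $G>0$. The form of the contest plays no further role. Two ratios describe how lenient the fine is:
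\[
\gamma=\frac GF,\qquad m=\frac{F}{G/n}=\frac n\gamma .
\]

\subsection{The team's cheating decision}

The team may use any bargaining procedure, with or without a mediator, subject to three restrictions. Each member can refuse to take part, in which case the team stays clean and she neither pays nor receives anything. Notices cannot be verified. Side payments are settled before the audit and receive no outside subsidy.

By the revelation principle, any equilibrium of such a procedure is described by a cheating probability $q(s)\in[0,1]$ and net receipts $T_i(s)$ for each profile $s$ of reported notices. We put $w_i=(g_iq+T_i)/F$ and call $(q,w)$ an \emph{agreement}. Measure payoffs relative to staying clean and in units of $F$. The payoff from reporting $s_i'$ after notice $s_i$, weighted by the probability of $s_i$, is
\[
U_i(s_i,s_i')=\sum_{s_{-i}}\pi(s_i,s_{-i})\big[w_i(s_i',s_{-i})-\eta_i(s_i,s_{-i})\,q(s_i',s_{-i})\big].
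\]
An agreement is \emph{feasible} if, for all $s$, $i$ and $s_i'$,
\begin{gather}
\textstyle\sum_jw_j(s)\le\gamma q(s),\label{eq:budget}\\
U_i(s_i,s_i)\ge U_i(s_i,s_i'),\qquad U_i(s_i,s_i)\ge0.\label{eq:ic}
\end{gather}
The team's joint payoff is $\E[\sum_iw_i-q]$, which is at most $(\gamma-1)\E q$.

\begin{defn}
The \emph{cheating rate} of a scheme is the maximum of $\E q$ over feasible agreements. We denote its infimum over all schemes by $P_n(\gamma)$.
\end{defn}

This criterion lets the team pick both the procedure and the equilibrium after learning the scheme. Since a larger $\gamma$ relaxes (\ref{eq:budget}), the cheating rate of each scheme, and hence $P_n$, is nondecreasing in $\gamma$.

\subsection{Public and confidential liability}

We begin with the cases in which the division of the fine is irrelevant.

\begin{prop}\label{prop:neutral}
If $\gamma<1$, every scheme has cheating rate zero. If $\gamma\ge n$, every scheme has cheating rate one. If $\gamma\ge1$, every scheme that sends all members the same notice has cheating rate one.
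\end{prop}

\begin{proof}
Participation requires $(\gamma-1)\E q\ge0$, which gives the first claim. For the second, take $q=1$ and $w_i=\gamma/n$. For the third, take $q=1$ and $w_i=\eta_i+(\gamma-1)/n$ when all reports coincide, and $q=w_i=0$ otherwise.
\end{proof}

The remaining range is $1<\gamma<n$, or equivalently $1<m<n$. Confidentiality helps throughout this range.

\begin{prop}\label{prop:flag}
Let $1<m<n$. Warn each member independently with probability $(m-1)/n$. Divide the fine equally among those warned, or among all members if nobody is warned. The cheating rate is at most $me^{1-m}<1$.
\end{prop}

\begin{proof}
Let $a=(m-1)/n$. Let $d_i(s_{-i})$ be the amount by which a warning raises $i$'s share. A warned member earns at least zero, and an unwarned member can imitate her. Hence $i$'s expected payoff is at least
\[
\frac{1-a}{a}\,\E\big[q(s)\,d_i(s_{-i})\,\one\{i\text{ is warned}\}\big].
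\]
The sum of $d_i$ over the warned members is $1$ if there are at least two of them, and $1-1/n$ if there is one. Summing over $i$ gives
\[
(\gamma-1)\E q\ge B\big(\E q-(1-a)^n\big),\qquad B=\frac{1-a}{a}\cdot\frac{n-1}{n}\ge\frac{n-m}{m-1}.
\]
As $\gamma-1=(n-m)/m\le B(1-1/m)$, we obtain $\E q\le m(1-a)^n\le me^{1-m}$.
\end{proof}

For example, an expected fine equal to the gains of ten average members keeps the cheating rate below $0.13$ percent, however large the team is.

\subsection{Optimal liability}

To find the best scheme, think of notices as scores. Let the probability of a score profile depend only on its total, and decrease with it. Each member must be kept from understating her score by one step, and a member with the lowest score must be kept from walking away. When these constraints are added up, payments between members cancel. The next proposition shows that the resulting bound is exact, and that no other kind of scheme does better.

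Let $e_i$ be the $i$th unit vector and $\one=\sum_ie_i$. For a Lipschitz function $u$ put
\[
\bar\partial u=\frac1n\sum_i\partial_iu,\qquad
\Gamma u=\max_i\partial_iu-\bar\partial u=\max_{\eta\in\Delta_1}\,(\eta-\one/n)\cdot\nabla u\ \ge0 .
\]
Let $\Phi$ be the set of nonincreasing $\phi:(0,\infty)\to\R_+$ with $\int_{\R^n_+}\phi(|x|)\,dx=1$. Let $\mathcal Q$ be the set of Lipschitz functions $q:\R^n\to[0,1]$ with compact support in $(0,\infty)^n$.

\begin{prop}\label{prop:formula}
For $\gamma>1$ we have $P_n(\gamma)=\inf_{\phi\in\Phi}\sup_{q\in\mathcal Q}\LL(\phi,q)$, where
\[
\LL(\phi,q)=\int_{\R_+^n}\phi(|x|)\big[q+(\gamma-1)\bar\partial q-\Gamma q\big]dx .
\]
\end{prop}

\begin{proof}
See Appendix \ref{app:formula}.
\end{proof}

The term $\Gamma q$ is the information rent that arises when the fine falls on the member whose score most raises the probability of cheating. It involves only derivatives along the simplices $\Delta_y$. The team therefore looks for a region of each simplex in which it can cheat at a small rent per unit of probability. Write $\av u_y$ for the average of $u$ over $\Delta_y$.

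\begin{defn}\label{def:kappa}
A \emph{test function} on $\Delta_y$ is a nonzero Lipschitz function $u:\Delta_y\to[0,1]$ that vanishes on the boundary. Its \emph{ratio} is $H(u)=y\av{\Gamma u}_y/\av u_y$. We set
\[
h_n=\inf_uH(u),\qquad \kappa_n=1+\frac{h_n}{n}.
\]
\end{defn}

By scaling, $h_n$ does not depend on $y$. It is a Cheeger constant, that is, a least ratio of perimeter to volume, with perimeter measured by $\Gamma$.

\subsection{The impact of the fine and team size on cheating}

Our first theorem identifies the fines with which cheating can be made arbitrarily rare.

\begin{theorem}\label{thm:threshold}
For every $n\ge2$ and $\gamma>0$, we have $P_n(\gamma)=0$ if and only if $\gamma\le\kappa_n$. Moreover, $\kappa_2=3/2$, $\kappa_3=2$, and
\[
\ln n\ \le\ 1+\frac{n-1}{n}\ln n\ \le\ \kappa_n\ \le\ \ln n+\ln\ln n+3 .
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:threshold}.
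\end{proof}

The second theorem describes the cheating that remains when the fine is smaller.

\begin{theorem}\label{thm:law}
For every $\eps\in(0,1)$ there is an $m_0$ such that, for all $m\ge m_0$ and all $n\ge2$,
\[
\Big(1-(1+\eps)\frac{m\ln m}{n}\Big)_+^{\,n}\ \le\ P_n(n/m)\ \le\ \Big(1-(1-\eps)\frac{m\ln m}{n}\Big)_+^{\,n}.
\]
In particular, $\sup_nP_n(n/m)=m^{-(1+o(1))m}$ as $m\to\infty$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:law}.
\end{proof}

One sharing rule lies behind the logarithm in both theorems. It makes the share of a member with score $x_i$ proportional to $1/(e^{x_i}-1)$. Rents are large when shares respond strongly to scores, and this requires that no member's weight overwhelms the others. As long as the average score of any $n-1$ members is at most $\ln n$, their weights add up to at least one, which turns out to be enough. The team's best reply is to cheat selectively, avoiding profiles with very unequal scores. With three members, the region with the least ratio is the hexagon in which nobody has more than two thirds of the total score.

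We now return to the contest.

\begin{cor}\label{cor:contest}
If $pf\ge c(1+rc)/\kappa_n$, then for every $\eps>0$ there is a scheme under which each team cheats with probability at most $\eps$ in every feasible agreement, whatever its rival does.

If $pf<c(1+rc)/\kappa_n$, then there is an $\eps>0$ with the following property. Under no scheme do both teams cheat with probability at most $\eps$ when each chooses a feasible agreement that maximizes its joint payoff given the other's behavior.
\end{cor}

\begin{proof}
By Lemma \ref{lem:gain}, $G(\mu)\le G(0)=c(1+rc)$, so the first claim follows from Theorem \ref{thm:threshold} and monotonicity. For the second, choose $\mu_0>0$ with $\gamma_0=G(\mu_0)/F>\kappa_n$. By Lemma \ref{lem:team} in the appendix, there is a $\lambda>0$ such that every scheme admits an agreement that is feasible at $\gamma_0$ and has joint payoff at least $\lambda$. This agreement remains feasible for all $\mu\le\mu_0$. An optimal agreement then has $(G(0)/F-1)\E q\ge\lambda$. Any $\eps$ below both $\mu_0$ and $\lambda/(G(0)/F-1)$ will do.
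\end{proof}

The critical expected fine in \citet{wb} is $c$. Since $rc<1/2$, the two-member threshold $\frac23c(1+rc)$ is always below it. Table \ref{tab:fines} uses the parameters of their experiment, where the critical fine is $60$. Their fines of $55$ and $40$ were chosen to make joint liability backfire. Under voluntary bargaining and confidential liability, the first suffices to make cheating arbitrarily rare in teams of two, and the second in teams of three.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline\hline
Liability regime & Multiplier & Threshold fine\\
\hline
Public, any team size & $1$ & $66.7$\\
Confidential, two members & $3/2$ & $44.4$\\
Confidential, three members & $2$ & $33.3$\\
\hline\hline
\end{tabular}
\caption{Fines needed to deter bargaining teams (prize $90$, $p=1/4$, $\delta=2$, $r=2/3$)}\label{tab:fines}
\end{table}

\section{Which assumptions matter?}\label{sec:robust}

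The regulator needs little knowledge of the team. A scheme designed for a gain $G$ keeps its guarantee for every smaller gain, every division of the gain and every admissible procedure. Additional obstacles to bargaining, such as limited wealth, only remove feasible agreements. Confidentiality also cannot backfire: by Proposition \ref{prop:neutral}, no scheme has a higher cheating rate than a public one.

Three assumptions are essential. First, notices must be unverifiable. Otherwise the team could require members to show them and proceed as under public liability. Second, reimbursement after conviction must be unenforceable. Otherwise the team could agree on its own division of the fine.

Third, cheating must require consent. Suppose instead that a uniformly chosen member decides alone and without side payments, as in \citet{wb}. Member $i$ abstains only if $F\,\E[\eta_i\mid s_i]\ge g_i$. If the team cheats with probability at most $\eps$, each member abstains with probability at least $1-n\eps$. With nonnegative gains this gives $F\,\E\eta_i\ge(1-n\eps)g_i$, and hence $F\ge(1-n\eps)G$. Cheating can then be made arbitrarily rare only if $F\ge G$.

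\section{Conclusion}\label{sec:concl}

We asked how much cheating a given fine can deter when the regulator is free to divide it and the team is free to bargain. If every member must consent, notices are unverifiable and reimbursement is unenforceable, confidential liability multiplies the deterrent value of the fine by $\kappa_n\sim\ln n$, and no scheme does better. Far beyond this threshold, cheating can still be kept rare by a fine that is large relative to one member's gain.

These findings suggest that joint liability is most useful in combination with bans on indemnification and with protection for members who refuse to take part. We have not found a closed form for $\kappa_n$ when $n\ge4$, and our results are theoretical. The warning scheme of Proposition \ref{prop:flag} is simple enough to be tested in the laboratory.

\appendix

\section{Proof of Proposition \ref{prop:formula}}\label{app:formula}

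Write $\mathcal V(\phi)=\sup_{q\in\mathcal Q}\LL(\phi,q)$. By mollification, the supremum may be restricted to smooth $q$. The bracket in $\LL$ equals
\[
\mathcal Dq=q+\frac\gamma n\sum_i\partial_iq-\max_i\partial_iq .
\]

\paragraph{Step 1: $P_n(\gamma)\le\mathcal V(\phi)$ for every $\phi\in\Phi$.}
Let $\zeta(|x|)$ equal one for $|x|\le R$ and fall linearly to zero at $|x|=2R$. Since $\mathcal D(\zeta q)=\zeta\mathcal Dq+(\gamma-1)\zeta'q$, we have $\LL(\zeta\phi,q)\le\mathcal V(\phi)+(\gamma-1)/R$. After normalizing and letting $R\to\infty$, it therefore suffices to treat $\phi$ with bounded support.

Fix a smooth probability density $K$ with compact support in $(0,\rho)^n$. For $\tau>0$ and $s\in\{0,1,\dots\}^n$ put
\[
\omega(s)=\int_{\tau s+[0,\tau)^n}\int K(x')\,\phi(|x+x'|)\,dx'\,dx .
\]
This is a nonincreasing function of $|s|$ with finite support. Its total mass $\Omega$ does not depend on $\tau$ and tends to one as $\rho\to0$. Let $\ell$ be the largest $|s|$ with $\omega(s)>0$. Take $S_i=\{0,\dots,\ell\}$ and $\pi(s)=\pi_{|s|}=\omega(s)/\Omega$. Extend functions on $S$ by zero to $\mathbb Z^n$, and write $\nabla_iq(s)=(q(s)-q(s-e_i))/\tau$.

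Consider any sharing rule $\eta$ and any feasible agreement. Add the participation constraints for $s_i=0$ and the constraints against reporting $s_i-1$ for $s_i\ge1$. This gives $\E\sum_i(\nabla_iw_i-\eta_i\nabla_iq)\ge0$. Summation by parts and (\ref{eq:budget}) give
\[
\E\sum_i\nabla_iw_i=\frac1\tau\sum_s(\pi_{|s|}-\pi_{|s|+1})\sum_iw_i(s)\le\frac\gamma n\,\E\sum_i\nabla_iq .
\]
Hence $\E q\le B(q,\eta):=\E[q+\sum_i(\gamma/n-\eta_i)\nabla_iq]$. The function $B$ is affine in each argument on a product of polytopes, so it has a saddle point $(q^*,\eta^*)$. The cheating rate of the scheme with rule $\eta^*$ is at most
\[
B^*=\min_\eta B(q^*,\eta)=\E\Big[q^*+\frac\gamma n\sum_i\nabla_iq^*-\max_i\nabla_iq^*\Big].
\]

Put $\bar q(x)=q^*(\lfloor x/\tau\rfloor)$ and $u=K*\bar q\in\mathcal Q$. Let $\mathcal D_\tau$ be $\mathcal D$ with derivatives replaced by backward difference quotients of step $\tau$. The second derivatives of $u$ are bounded in terms of $K$ alone, so $\mathcal Du\ge\mathcal D_\tau u-C\tau$ with $C$ independent of $\tau$. Convexity of the maximum gives $\mathcal D_\tau u\ge K*\mathcal D_\tau\bar q$. Finally, $\mathcal D_\tau\bar q$ vanishes outside $\R_+^n$ and is constant on each cell $\tau s+[0,\tau)^n$. Therefore
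\[
\mathcal V(\phi)\ge\LL(\phi,u)\ge\int_{\R_+^n}\phi(|x|)\,(K*\mathcal D_\tau\bar q)(x)\,dx-C\tau=\Omega B^*-C\tau .
\]
Since $P_n(\gamma)\le B^*$, the claim follows by letting $\tau\to0$ and then $\rho\to0$.

\paragraph{Step 2: every scheme has cheating rate at least $\inf_\Phi\mathcal V$.}
Fix a scheme with cheating rate $V$. Linear programming duality provides nonnegative multipliers $\alpha_i(s_i,s_i')$ and $\beta_i(s_i)$ for the two families of constraints in (\ref{eq:ic}), such that the Lagrangian is at most $V$ for all $(q,w)$ satisfying $0\le q\le1$ and (\ref{eq:budget}). Increase every $\beta_i(s_i)$ by $\eps>0$. This adds $\eps$ times the joint payoff, which is at most $\eps(\gamma-1)$. With the increased multipliers, define
\[
(\mathcal A_iv)(s_i)=\sum_{s_i'}\alpha_i(s_i,s_i')\big(v(s_i')-v(s_i)\big)-\beta_i(s_i)v(s_i).
\]
Letting $\mathcal A_i$ act on the $i$th coordinate, the bound on the Lagrangian reads
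\begin{equation}\label{eq:lagr}
\E\Big[q-\sum_i\big(\mathcal A_iw_i-\eta_i\mathcal A_iq\big)\Big]\le V+\eps(\gamma-1).
\end{equation}

The matrix $\mathcal A_i$ generates a continuous-time Markov chain on $S_i$ that is killed at rate $\beta_i\ge\eps$. Started at $s_i$, its lifetime has the smooth probability density $k_i(x_i,s_i)=(e^{x_i\mathcal A_i}\beta_i)(s_i)$. The product $k(x,s)=\prod_ik_i(x_i,s_i)$ satisfies $\partial_ik=\mathcal A_ik$.

Take smooth $\hat q,\hat w_1,\dots,\hat w_n$ with compact support in $(0,\infty)^n$, with $0\le\hat q\le1$ and $\sum_i\hat w_i\le\gamma\hat q$. Then $q(s)=\int\hat q(x)k(x,s)dx$ and $w_i(s)=\int\hat w_i(x)k(x,s)dx$ may be inserted in (\ref{eq:lagr}). Integration by parts gives $\mathcal A_iq=-\int k\,\partial_i\hat q$, and likewise for $w_i$. Define the probability density $\varphi(x)=\sum_s\pi(s)k(x,s)$. Since $\sum_i\eta_i(s)\partial_i\hat q\le\max_i\partial_i\hat q$, we get
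\begin{equation}\label{eq:reduced}
\int\varphi\Big[\hat q+\sum_i\partial_i\hat w_i-\max_i\partial_i\hat q\Big]\le V+\eps(\gamma-1).
\end{equation}

Let $u\ge0$ be smooth with compact support in $(0,\infty)^n$, and take $\hat q=0$. Choosing for $\hat w$ arbitrary real multiples of $u(e_i-e_j)$ shows that $\partial_i\varphi=\partial_j\varphi$. Thus $\varphi(x)=\phi(|x|)$ for some $\phi$. Choosing arbitrary positive multiples of $-ue_i$ shows that $\partial_i\varphi\le0$, so $\phi\in\Phi$. Now take any smooth $\hat q\in\mathcal Q$ and $\hat w_i=\gamma\hat q/n$. Then (\ref{eq:reduced}) gives $\mathcal V(\phi)\le V+\eps(\gamma-1)$. Letting $\eps\to0$ completes the proof. \qed

\medskip
Step 2 also applies if the team must satisfy (\ref{eq:budget}) with equality. The only change is that the density $\phi(|x|)$ need not be monotone.

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

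We first record three facts. Replacing a test function $u$ by $(u-\eps)_+$ changes its mean and ratio arbitrarily little. We may therefore assume that test functions vanish near the boundary.

Next, let $Y=|x|$, where $x$ has density $\phi(|x|)$. The density of $Y$ is proportional to $\phi(y)y^{n-1}$. For $q\in\mathcal Q$ put $Q(y)=\av q_y$. Differentiating the integral of $q$ over $\Delta_y$ gives $\av{\bar\partial q}_y=Q'(y)+(n-1)Q(y)/y$. Hence
\begin{equation}\label{eq:layer}
\LL(\phi,q)=\E\Big[Q(Y)+(\gamma-1)\Big(Q'(Y)+\frac{n-1}{Y}Q(Y)\Big)-\av{\Gamma q}_Y\Big].
\end{equation}

Finally, let $\eta$ map the interior of $\Delta_y$ into $\Delta_1$. Suppose that the tangent field $\eta-\one/n$ has a locally integrable weak divergence $-D$. Since $\Gamma u\ge(\eta-\one/n)\cdot\nabla u$, integration by parts gives
\begin{equation}\label{eq:field}
\av{\Gamma u}_y\ge\av{Du}_y .
\end{equation}
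Wherever $\eta$ is the restriction of a smooth map whose coordinates sum to one, $D=-\sum_i\partial_i\eta_i$.

\subsection{The threshold}

The bounds below show that $\kappa_n>1$, so by monotonicity we may assume $\gamma>1$. Suppose first that $\gamma\le\kappa_n$. Then $\av{\Gamma q}_y\ge h_nQ(y)/y\ge n(\gamma-1)Q(y)/y$, and (\ref{eq:layer}) gives
\[
\LL(\phi,q)\le\E\big[Q+(\gamma-1)(Q'-Q/Y)\big].
\]
For small $\eps>0$, let $Y$ have density $\eps y^{\eps-1}$ on $(0,1]$. The corresponding $\phi$ belongs to $\Phi$. Integration by parts gives $\E Q'=\eps Q(1)+(1-\eps)\E[Q/Y]$. With $b=\eps(\gamma-1)$ we obtain
\[
\LL(\phi,q)\le b+\E[Q\,(1-b/Y)]\le b+\Pr(Y>b)=b+1-b^{\eps}.
\]
The right side tends to zero with $\eps$, so $P_n(\gamma)=0$ by Proposition \ref{prop:formula}.

If $\gamma>\kappa_n$, some test function has ratio below $n(\gamma-1)$. The next lemma then gives $P_n(\gamma)>0$.

\begin{lem}\label{lem:team}
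Let a test function $u$ have mean $v$ and ratio $H$. If $H<n(\gamma-1)$, then $P_n(\gamma)>0$. If $H<(n-1)(\gamma-1)$, then $P_n(\gamma)\ge v$. Both conclusions remain true if agreements must satisfy (\ref{eq:budget}) with equality, so that the joint payoff is $(\gamma-1)\E q$.
\end{lem}

\begin{proof}
Rescale $u$ to $\Delta_1$ and put $A=H-(n-1)(\gamma-1)<\gamma-1$. For $q(x)=a(|x|)u(x/|x|)$, the bracket in (\ref{eq:layer}) equals $v\,b(Y)$, where
\[
b(y)=a(y)+(\gamma-1)a'(y)-A\,a(y)/y .
\]
If $A\le0$, take $a=1$, so that $b\ge\lambda:=1$. If $A>0$, take $a(y)=y/(y+M)$ with $M=2(\gamma-1)$. Since $M/(y+M)\ge1-y/M$,
\[
b(y)=\frac{y-A+(\gamma-1)M/(y+M)}{y+M}\ge\frac{y/2+\gamma-1-A}{y+M}\ge\lambda:=\frac{\gamma-1-A}{M}>0 .
\]
Let $\zeta_R$ be the piecewise linear cutoff that equals one on $[1/R,R]$ and zero outside $[1/(2R),2R]$. Then $\zeta_R(|x|)q(x)$ belongs to $\mathcal Q$ and $\zeta_R'\ge-1/R$. Thus
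\[
\LL(\phi,\zeta_Rq)\ge v\big(\lambda\,\E\zeta_R(Y)-(\gamma-1)/R\big)\longrightarrow v\lambda .
\]
This holds for every density $\phi(|x|)$, monotone or not. Step 2 of Appendix \ref{app:formula} and the remark after it give the claims.
\end{proof}

\subsection{The lower bound on the multiplier}

On $(0,\infty)^n$ define
\begin{equation}\label{eq:rule}
\chi_i=\frac1{e^{x_i}-1},\qquad Z=\sum_j\chi_j,\qquad\eta_i=\frac{\chi_i}{Z}.
\end{equation}
Since $\partial_i\chi_i=-\chi_i(1+\chi_i)$ and $\chi_i(1-\eta_i)=\eta_i(Z-\chi_i)$,
\begin{equation}\label{eq:div}
D=\sum_i(1+\chi_i)\eta_i(1-\eta_i)=1+\sum_i\eta_i^2\,(Z-\chi_i-1).
\end{equation}
So $D\ge0$ everywhere, and $D\ge1$ wherever $Z-\chi_i\ge1$ for all $i$.

Take $y=(n-1)\ln n$. The function $1/(e^a-1)$ is convex and decreasing, so Jensen's inequality gives $Z-\chi_i\ge(n-1)/(e^{\ln n}-1)=1$ on the interior of $\Delta_y$. By (\ref{eq:field}), $h_n\ge(n-1)\ln n$. Thus $\kappa_n\ge1+\frac{n-1}{n}\ln n\ge\ln n$.

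\subsection{The upper bound on the multiplier}

Let $\psi$ be a probability density on $\R^n$ with bounded support in $\R^n_+$. We claim that
\begin{equation}\label{eq:overlap}
h_n\le J\int|x|\,\psi(x)\,dx,\qquad J=\liminf_{\tau\downarrow0}\frac1\tau\Big(1-\int\min_i\psi(x-\tau e_i)\,dx\Big).
\end{equation}
Let $u=K*\psi$, with $K$ as in Appendix \ref{app:formula}. We have $\int\bar\partial u=0$, and convolution can only increase the integral of the minimum. Hence
\[
\int\Gamma u=\int\max_i\partial_iu=\lim_{\tau\downarrow0}\frac1\tau\Big(1-\int\min_iu(x-\tau e_i)\,dx\Big)\le J .
\]
Definition \ref{def:kappa} and Jensen's inequality give $\int\Gamma u\ge h_n\int u/|x|\ge h_n/\int|x|u$. Shrinking the support of $K$ proves (\ref{eq:overlap}).

Now let $n\ge3$, $b=n\ln n>3$ and $t=\ln(1+b)$. Take $\psi(x)=e^{|x|}/b^n$ on $[0,t]^n$. The integral of the minimum is $e^{-\tau}((e^t-e^\tau)/b)^n$, so $J=1+1/\ln n$. Each coordinate has mean
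\[
(1+1/b)\ln(1+b)-1\le\ln b+\frac{1+\ln(1+b)}{b}-1\le\ln b .
\]
Therefore $\kappa_n\le1+(1+1/\ln n)(\ln n+\ln\ln n)\le\ln n+\ln\ln n+3$. For $n=2$ the bound follows from the exact value below.

\subsection{Teams of two and three}

For $n=2$, regard a test function on $\Delta_1$ as a function of $x_1\in[0,1]$. Then $\Gamma u=|u'|/2$ and $\int|u'|/2\ge\max u\ge\int u$. Trapezoids approach equality. Hence $h_2=1$ and $\kappa_2=3/2$.

For $n=3$, almost every point of $\Delta_3$ has one or two coordinates below one. With $\{i,j,k\}=\{1,2,3\}$, define
\[
(\eta_i,\eta_j,\eta_k)=
\begin{cases}
\big(1-x_i,\ \frac{x_i}2,\ \frac{x_i}2\big)&\text{if only }x_i<1,\\[3pt]
\big(\frac{1+x_j-x_i}2,\ \frac{1+x_i-x_j}2,\ 0\big)&\text{if }x_i,x_j<1 .
\end{cases}
\]
This field takes values in $\Delta_1$, and $D=1$ in each region. Regions meet along segments on which $x_j=1$ and $x_i<1$. The normal component there is determined by $\eta_j$, which equals $x_i/2$ on both sides. So $D=1$ in the weak sense, and (\ref{eq:field}) gives $h_3\ge3$.

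For the converse, let $\psi$ be uniform on $\{x\in[0,2]^3:3\le|x|\le3+\eps\}$. The minimum in (\ref{eq:overlap}) is supported on the slices $\{x\in[\tau,2]^3:|x|=y+\tau\}$ with $y\in[3,3+\eps]$. In the coordinates $(x_1,x_2)$, such a slice has area $\frac12[(y-2\tau)^2-3(y-2-\tau)^2]$. At $y=3$ this equals $3-3\tau+O(\tau^2)$. Hence $J\to1$ as $\eps\to0$, and $h_3\le3$. Thus $\kappa_3=2$. \qed

\section{Proof of Theorem \ref{thm:law}}\label{app:law}

Put $\gamma=n/m$ and $z=m\ln m/n$. Suppose that $z\ge1$. Then either $n\le m$ and $\gamma\le1$, or $n>m$ and $\gamma\le\ln m\le\ln n$. In both cases $P_n(\gamma)=0$ by Theorem \ref{thm:threshold}, and both inequalities hold.

We may thus assume $z<1$, so that $n>m\ln m$ and $\gamma>\ln m$. Fix $\eps\in(0,1/3)$. It suffices to prove the bounds with the factors $(1+\eps)^3$ and $1-3\eps$ in place of $1+\eps$ and $1-\eps$. All asymptotic statements refer to $m\to\infty$ and are uniform in $n>m\ln m$.

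\subsection{The lower bound}

There is nothing to prove unless $(1+\eps)^3z<1$. Put
\[
t=(1+\eps)\ln m,\qquad y=\frac{n^2}{(1+\eps)m},\qquad\beta=\frac{nt}{y-nt}.
\]
Then $nt/y=(1+\eps)^2z<1/(1+\eps)$. It follows that $0<\beta\le1/\eps$ and $n\beta\le(1+\eps)^3m\ln m/\eps$.

Let $\Psi(a)=\min\{1,(e^a-1)/(e^t-1)\}$ for $a\ge0$, and consider the test function $u(x)=\prod_i\Psi(x_i)$ on $\Delta_y$. It equals one when all coordinates exceed $t$, so $\av u_y\ge(1-nt/y)^{n-1}$. Its partial derivatives are nonnegative, which gives
\[
\Gamma u\le\max_i\partial_iu\le u+\frac1{e^t-1}\sum_i\one\{x_i\le t\}\prod_{j\ne i}\Psi(x_j).
\]
The function $\Psi$ is the distribution function of a random variable in $[0,t]$. Let $\Xi$ be the sum of $n-1$ independent copies. Integrating over $\Delta_y$ with respect to $dx_1\cdots dx_{n-1}$, we find
\[
\int u\ge\frac{\E(y-\Xi-t)^{n-1}}{(n-1)!},\qquad
\int\one\{x_i\le t\}\prod_{j\ne i}\Psi(x_j)\le t\,\frac{\E(y-\Xi)^{n-2}}{(n-2)!}.
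\]
For $b=y-\Xi-t\ge y-nt$ we have $t(n-1)(b+t)^{n-2}/b^{n-1}\le(nt/b)e^{nt/b}\le\beta e^\beta$. Since $e^t=m^{1+\eps}$, it follows that
\[
H(u)\le y\Big(1+\frac{n\beta e^\beta}{m^{1+\eps}-1}\Big)=\frac{1+o(1)}{1+\eps}\cdot\frac{n^2}{m}.
\]
On the other hand, $(n-1)(\gamma-1)=(1-o(1))n^2/m$. For large $m$, Lemma \ref{lem:team} therefore gives $P_n(\gamma)\ge\av u_y\ge(1-(1+\eps)^3z)^n$.

\subsection{The upper bound}

Put $L=(1+\eps)n^2/m$, $k=\lceil m/\ln m\rceil$ and $t=\ln k$. Let $b$ be the fraction of $\Delta_L$ on which fewer than $k$ coordinates are at most $t$. Outside this set, at least $k$ of the weights in (\ref{eq:rule}) are at least $1/(k-1)$, so $D\ge1$ by (\ref{eq:div}). Rescaling $\Delta_y$ to $\Delta_L$ and applying (\ref{eq:field}) gives $\av{\Gamma q}_y\ge L(Q(y)-b)/y$ for $q\in\mathcal Q$. Since $\Gamma q\ge0$ and $L\ge(1+\eps)n(\gamma-1)$, we obtain
\[
\av{\Gamma q}_y\ge(1+\eps)n(\gamma-1)\,\frac{Q(y)-b}{y}.
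\]
Set $W=Y/(\gamma-1)$, $\tilde Q(W)=Q(Y)$ and $R=\eps n/2$. Then (\ref{eq:layer}) yields
\begin{equation}\label{eq:W}
\LL(\phi,q)\le\E\Big[\tilde Q+\tilde Q'-\frac{1+2R}{W}\tilde Q\Big]+2nb\,\E\frac1W .
\end{equation}

Let $w_0=R/m$. Give $W$ the density $\varrho$ that is proportional to $w/w_0$ on $(0,w_0]$, to $(w/w_0)^{-R}$ on $[w_0,R]$, and is zero beyond $R$. The corresponding $\phi$ belongs to $\Phi$. The normalizing constant is at least $w_0/2$, so $\varrho(R)\le(2/w_0)m^{-R}$. Conditioning on whether $W\le w_0$ shows that $\E[1/W]\le2/w_0$.

Since $-\varrho'/\varrho\le R/w$ on $(0,R)$, integration by parts gives $\E\tilde Q'\le\varrho(R)+\E[R\tilde Q/W]$. As $W\le R$, the first expectation in (\ref{eq:W}) is at most $\varrho(R)$. Proposition \ref{prop:formula} now implies
\begin{equation}\label{eq:Pb}
P_n(\gamma)\le\frac{8m}{\eps}\big(m^{-\eps n/2}+b\big).
\end{equation}

It remains to bound $b$. The fraction of $\Delta_L$ on which exactly $j<k$ coordinates are at most $t$ does not exceed
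\[
\binom njt^j\,\frac{(L-(n-j)t)_+^{\,n-j-1}}{(n-j-1)!}\cdot\frac{(n-1)!}{L^{n-1}}
\le\Big(\frac{n^2t}{L}\Big)^j\Big(1-\frac{(n-k)t}{L}\Big)_+^{\,n-k}.
\]
Here $n^2t/L\le m\ln m$ and $k(m\ln m)^k=e^{O(m)}$. Moreover $k/n\to0$ and $t/\ln m\to1$. For large $m$ we thus have $n-k\ge(1-\eps)n$ and $(n-k)t/L\ge(1-\eps)z$. By Bernoulli's inequality,
\[
b\le e^{O(m)}\big(1-(1-\eps)z\big)^{(1-\eps)n}\le e^{O(m)}\big(1-(1-2\eps)z\big)^n .
\]
Also $m^{-\eps/2}\le2\eps\le1-(1-2\eps)z$ for large $m$. Hence (\ref{eq:Pb}) gives $P_n(\gamma)\le e^{O(m)}(1-(1-2\eps)z)^n$. Finally, $(1+\eps z)^n\ge e^{\eps m\ln m/2}$ eventually exceeds the factor $e^{O(m)}$, so
\[
P_n(\gamma)\le\big[(1+\eps z)(1-(1-2\eps)z)\big]^n\le\big(1-(1-3\eps)z\big)^n .
\]

This proves both inequalities. For the last claim, note that the upper bound in the theorem is at most $m^{-(1-\eps)m}$ for every $n$, while the lower bound tends to $m^{-(1+\eps)m}$ as $n\to\infty$. \qed

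\begin{thebibliography}{99}

\bibitem[Becker(1968)]{becker} Becker, G. S. (1968). Crime and punishment: An economic approach. \emph{Journal of Political Economy} 76, 169--217.

\bibitem[Berentsen(2002)]{berentsen} Berentsen, A. (2002). The economics of doping. \emph{European Journal of Political Economy} 18, 109--127.

\bibitem[Brooks and Du(2023)]{bd23} Brooks, B. and S. Du (2023). Robust mechanisms for the financing of public goods. Working paper.

\bibitem[Brooks and Du(2024a)]{bd24} Brooks, B. and S. Du (2024a). On the structure of informationally robust optimal mechanisms. \emph{Econometrica} 92, 1391--1438.

\bibitem[Brooks and Du(2024b)]{bddual} Brooks, B. and S. Du (2024b). Dual reductions and the first-order approach for informationally robust mechanism design. Working paper.

\bibitem[Crocker and Slemrod(2005)]{crocker} Crocker, K. J. and J. Slemrod (2005). Corporate tax evasion with agency costs. \emph{Journal of Public Economics} 89, 1593--1610.

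\bibitem[Gilpatric(2011)]{gilpatric} Gilpatric, S. M. (2011). Cheating in contests. \emph{Economic Inquiry} 49, 1042--1053.

\bibitem[Kornhauser(1982)]{kornhauser} Kornhauser, L. A. (1982). An economic analysis of the choice between enterprise and personal liability for accidents. \emph{California Law Review} 70, 1345--1392.

\bibitem[Mailath and Postlewaite(1990)]{mailath} Mailath, G. J. and A. Postlewaite (1990). Asymmetric information bargaining problems with many agents. \emph{Review of Economic Studies} 57, 351--367.

\bibitem[Myerson(1997)]{myerson} Myerson, R. B. (1997). Dual reduction and elementary games. \emph{Games and Economic Behavior} 21, 183--202.

\bibitem[Ortner and Chassang(2018)]{ortner} Ortner, J. and S. Chassang (2018). Making corruption harder: Asymmetric information, collusion, and crime. \emph{Journal of Political Economy} 126, 2108--2133.

\bibitem[Rob(1989)]{rob} Rob, R. (1989). Pollution claim settlements under private information. \emph{Journal of Economic Theory} 47, 307--333.

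\bibitem[Ryvkin(2013)]{ryvkin} Ryvkin, D. (2013). Contests with doping. \emph{Journal of Sports Economics} 14, 253--275.

\bibitem[Sykes(1984)]{sykes} Sykes, A. O. (1984). The economics of vicarious liability. \emph{Yale Law Journal} 93, 1231--1280.

\bibitem[von Negenborn and Pollrich(2020)]{negenborn} von Negenborn, C. and M. Pollrich (2020). Sweet lemons: Mitigating collusion in organizations. \emph{Journal of Economic Theory} 189, 105074.

\bibitem[Wu and Bayer(2025)]{wb} Wu, Q. and R.-C. Bayer (2025). Does joint liability reduce cheating in contests with agency problems? Theory and experimental evidence. arXiv:2511.21090.

\end{thebibliography}

\end{document}
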